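# Observation Packing for POMDPs with Noisy Sensors: Nearly Horizon-Free Branching at Typical Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Online POMDP planners such as AdaOPS handle large observation spaces by merging observations into a few branches. General guarantees add up the merging error over time, so they require a number of branches polynomial in the horizon $H$. We show that, under two standard noise models, this growth is needed only at exceptional noise levels.

The first model is a sensor that returns an outlier with probability $\lambda$, and whose likelihoods are bounded and span an affine space of finite dimension $d$. We construct a quantizer with $O(\epsilon^{-(d+1)/2})$ outputs, the constant depending only on the sensor, from which a slightly noisier copy of the sensor can be simulated exactly. Its loss, averaged over $\lambda$, is at most $\epsilon$ for all dynamics, all horizons and all objectives with values in $[0,1]$. The exponent is optimal in the worst case, and finite dimension is necessary. Both converses follow from an exact one-step formula for the worst averaged loss over finite discounted tasks.

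The second model is a bounded signal in $\mathbb R^d$ with Gaussian noise. For fixed dimension, signal range and accuracy, $O((\log H)^{d/2})$ branches suffice on average over the variance, and $\tilde O(H^{d/4})$ suffice at each variance. These bounds are optimal up to powers of $\log\log H$ and $\log H$, respectively.

## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) learns about its state through a sensor. An online planner chooses actions by searching a tree that branches on future actions and future readings. When the readings are continuous, the planner has to sample them or group them.

AdaOPS, introduced by Wu et al. [1], groups readings whose posterior beliefs are within $L1$ distance $\delta$. Its analysis charges an error of order $\delta$ at every step. For values normalized to $[0,1]$ and horizon $H=1/(1-\gamma)$, accuracy $\epsilon$ then requires $\delta=O(\epsilon/H)$. A $d$-dimensional family of posteriors needs about $(H/\epsilon)^d$ groups at this radius, and the bound says nothing about undiscounted problems. The experiments in [1] nevertheless succeed with radii between $0.1$ and $1$, and the authors note that their convergence theorem does not reveal the benefit of packing.

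We ask how many observation branches a near-optimal policy needs. Our approach is to account for merging as additional sensor noise. If the merged reading can reproduce a slightly noisier sensor exactly, then it can reproduce every policy for that sensor, for any length of time. The optimal value is a bounded monotone function of the noise level, so a small increase in noise can be costly at only a few levels.

This leads to three results.

1. For finite-dimensional sensors with outliers, a number of branches independent of the horizon suffices on average over the outlier rate (Theorem 1, Corollary 1). No mixing, observability or finiteness of the state space is assumed.
2. The worst averaged loss over finite discounted tasks equals a one-step quantity of the sensor (Theorem 2). This formula shows that our exponent $(d+1)/2$ is optimal and that finite dimension is necessary (Theorem 3).
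3. For bounded signals in Gaussian noise, we determine the dependence on the horizon up to lower-order factors, at both typical and worst noise levels (Theorem 4).

**Table 1:** Branches sufficient for a fixed sensor and a fixed accuracy.

| Sensor | At each positive noise level | On average over the noise level |
|---|---|---|
| Dimension $d$, with outliers | $O(H^{(d+1)/4})$ | $O(1)$ |
| Gaussian in $\mathbb R^d$ | $\tilde O(H^{d/4})$, nearly tight | $O((\log H)^{d/2})$, nearly tight |

## 2 Background

### 2.1 POMDPs

We split a POMDP into a sensor and a task. A *sensor* is a Markov kernel $Z(\cdot\mid\theta)$ from a set $\Theta$ of signals to the observation space $\mathcal O$. A *task* consists of states $\mathcal S$, finitely many actions $\mathcal A$, a transition kernel, an initial belief, a reward $R(s,a)\in[0,1]$, a discount $\gamma<1$, and a signal map $\theta(s',a)$. After action $a$ leads to state $s'$, the agent observes $o\sim Z(\cdot\mid\theta(s',a))$.

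All spaces are standard Borel, and all maps are measurable. A task is *finite* if $\mathcal S$ is finite. For a given task, the optimal value with sensor $Z$ is

$$V(Z)=\sup_\pi\ (1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^tR(s_t,a_t).$$

Where stated, we also allow a *general objective*: the expectation of any measurable $[0,1]$-valued function of $(s_0,a_0,s_1,a_1,\dots)$. Examples are reachability and the lower limit of the average reward.

### 2.2 Observation Branches

**Definition 1.** A *$B$-quantizer* is a Markov kernel from $\mathcal O$ to a set of at most $B$ labels. A *$B$-branch policy* is a tree in which each node carries an action and a $B$-quantizer. The agent performs the action, quantizes the next reading, and moves to the child with the resulting label. We write $V_B(Z)$ for the supremum of the values of these policies, and $\mathcal L_B(Z)=V(Z)-V_B(Z)$ for the loss.

Write $ZK$ for the sensor $Z$ followed by a kernel $K$. An agent can apply $K$ to its own readings, which is the easy half of Blackwell's theorem [10]. Hence, for every kernel $K$ and every $B$-quantizer $Q$,

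$$V(ZK)\le V(Z),\qquad V_B(ZK)\le V_B(Z),\qquad V(ZQ)\le V_B(Z)\le V(Z).\tag{1}$$

The last chain holds because a policy for $ZQ$ is a mixture of $B$-branch policies. All of (1) remains true for general objectives.

### 2.3 Noise Models

**Outliers.** Fix a distribution $q$ on $\mathcal O$, and let

$$Z_\lambda=(1-\lambda)Z+\lambda q,\qquad \lambda\in[0,1].$$

Adding further outliers at rate $\eta$ turns $Z_\lambda$ into $Z_{\lambda\oplus\eta}$, where $\lambda\oplus\eta=\lambda+\eta(1-\lambda)$. By (1), $V(Z_\lambda)$, $V_B(Z_\lambda)$ and $V(Z_\lambda Q)$ are nonincreasing in $\lambda$. In this model we always assume:

1. Each $Z(\cdot\mid\theta)$ has a bounded density $z_\theta$ with respect to $q$.
2. Some signal $\bot$ has $z_\bot=1$. Such a signal can always be added, and a task need not use it.

The *dimension* $d$ of the sensor is the dimension of $\operatorname{span}\{z_\theta-1:\theta\in\Theta\}\subseteq L^2(q)$. We assume $d\ge1$. If $d<\infty$, we collect an orthonormal basis of this span into a map $X:\mathcal O\to\mathbb R^d$. Under $q$ it satisfies $\mathbb EX=0$ and $\mathbb EXX^\top=I$.

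The *leverage* is $\kappa^2=\operatorname{ess\,sup}|X|^2$, where $|\cdot|$ is the Euclidean norm. It is finite and at least $d$. We take a version of $X$ with $|X|\le\kappa$ everywhere.

For example, take any sensor with $n$ signals and let $q$ be the average of its $n$ output distributions. After adding $\bot$, both assumptions hold and $d\le n-1$.

**Gaussian noise.** Here $\Theta=[-r,r]^d$, $\mathcal O=\mathbb R^d$, and $G_v(\cdot\mid\theta)=\mathcal N(\theta,vI)$. We choose units so that the variances of interest are $v\in[1,2]$.

### 2.4 Related Work

Covers and packings of beliefs were used to analyze planning in [2, 3], and AdaOPS [1] applies them to sibling particle beliefs. Hoey and Poupart [4] partition observations according to the best continuation plan. Recent work analyzes tree search with partitioned observations [7], perturbed and quantized channels [8], and belief covers adapted to noise [9]. The error bounds known to us in this line grow with the horizon or require additional regularity of the dynamics. Sparse sampling [5, 6] estimates values using a width polynomial in $H$ and independent of the number of observations.

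For a single decision, convexity improves the quantization error in dimension $d$ to order $B^{-2/d}$. This rate appears in polytope approximation [12] and channel degrading [13]. Summing it over time still requires $(H/\epsilon)^{d/2}$ branches. Le Cam's deficiency [11] likewise measures an additive one-step error. Tal and Vardy [14] place a channel between two finite channels in Blackwell's order. We place a finite channel between two noise levels of the same sensor.

Several of our tools are borrowed. Section 3.3 uses Dudley's net of exterior points [12], together with an approximate form of the stationarity condition of dual quantization [15]. The random lattice of Section 3.4 is Wilson's layered coupler [16], used for compression in [17]. Treating a dithered quantizer as additive noise is also familiar in linear control [18]. Turning a guarantee with extra resources into a guarantee at most resource levels follows Young [19]. Theorem 3(b) uses Lewis's normalization [20].

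## 3 Method

### 3.1 Planning with a Quantized Sensor

For outlier noise we compute a quantizer $Q$ once, from the sensor alone. The planner then solves the POMDP with the finite sensor $Z_\lambda Q$, and the agent quantizes its real readings during execution. In a particle planner, branch $c$ reweights a particle by $(Z_\lambda Q)(c\mid\theta)$. Each branch therefore carries the pooled posterior of its readings, whereas AdaOPS keeps the posterior of one representative.

The quality of $Q$ is measured as follows. Draw $o\sim q$ and $c\sim Q(\cdot\mid o)$, discard labels of probability zero, and set

$$m_c=\Pr(c),\qquad y_c=\mathbb E[X(o)\mid c],\qquad \Delta(o)=X(o)-\sum_cQ(c\mid o)\,y_c.\tag{2}$$

For a chosen $\eta\in(0,1)$, the goal is $|\Delta|\le\eta/\kappa$.

### 3.2 Packing the Readings

The simplest construction is the greedy packing of AdaOPS, applied to the vectors $X(o)$.

---
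**Algorithm 1** PACKSENSOR($X,\kappa,\eta$)

1. $\delta\leftarrow\eta/(2\kappa)$, $P\leftarrow$ empty list
2. **while** some $o$ has $|X(o)-p|>\delta$ for all $p\in P$ **do** append $X(o)$ to $P$
3. **return** the map sending $o$ to the first $p\in P$ with $|X(o)-p|\le\delta$

---

Each cell and its mean lie in one ball of radius $\delta$, so $|\Delta|\le\eta/\kappa$. By comparing volumes, there are at most $(1+4\kappa^2/\eta)^d$ labels.

### 3.3 Overlapping Branches

Only an average of the branch means has to be close to $X(o)$ in (2). We can save branches by sharing each reading among several whose means surround it.

Let $x=X(o)/\kappa$ and $h=\sqrt{\eta/(5\kappa^2)}$, and let $U$ be a maximal $h$-packing of the unit sphere in $\mathbb R^d$. For $u\in U$ define

$$\psi_u(x)=\langle u,x\rangle-\tfrac14|x|^2,\qquad k_u(x)=\lfloor\psi_u(x)/h^2\rfloor.\tag{3}$$

The quantizer draws $u\in U$ and outputs $(u,k_u(x))$. The probabilities of the directions must be chosen so that the branch means average to nearly $X(o)$. Those means depend in turn on the probabilities. Appendix A.2 resolves this with a fixed-point argument.

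### 3.4 Gaussian Sensors

For Gaussian noise we use a fresh random lattice for each coordinate and each time step. For $u\in(0,1)$ let

$$J_u=\Big[-\sqrt{-2\eta\ln u},\ \sqrt{-2\eta\ln(1-u)}\Big).\tag{4}$$

Draw $u$ with density proportional to the length $|J_u|$, and draw a uniformly shifted lattice of spacing $|J_u|$. Clip the coordinate $o_i$ to an interval $[-L,L]$, and output the unique lattice point in $o_i+J_u$. Appendix C.1 specifies $L$ and $\eta$.

## 4 Theoretical Analysis

This section states the results, and the appendices prove them. Sections 4.1 and 4.2 concern outlier noise under Assumptions 1 and 2.

### 4.1 Exact Simulation

A small residual in (2) can be cancelled by adjusting the distribution of the added outliers.

**Lemma 1.** Let $d<\infty$ and $\eta\in(0,1)$. If a quantizer $Q$ has $|\Delta|\le\eta/\kappa$ $q$-almost everywhere, then there is a kernel $K$ from labels to $\mathcal O$ such that

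$$Z_\lambda QK=Z_{\lambda\oplus\eta}\qquad\text{for all }\lambda\in[0,1].\tag{5}$$

**Theorem 1.** Let the sensor have dimension $d<\infty$ and leverage $\kappa^2$, and let $\eta\in(0,1)$. There is a quantizer $Q$ with at most

$$(80\kappa^2/\eta)^{(d+1)/2}$$

labels that satisfies (5). For every task, every general objective and every $\lambda$,

$$V(Z_{\lambda\oplus\eta})\le V(Z_\lambda Q)\le V(Z_\lambda).\tag{6}$$

Algorithm 1 achieves the same with at most $(1+4\kappa^2/\eta)^d$ labels.

**Corollary 1.** Fix a task and either quantizer of Theorem 1, and let $\ell_\eta(\lambda)=V(Z_\lambda)-V(Z_\lambda Q)$.

- (a) For every general objective, $\int_0^1\ell_\eta(\lambda)\,d\lambda\le\eta$.
- (b) For every general objective, $\ell_\eta(\lambda)\to0$ as $\eta\to0$ at all but countably many $\lambda$. At almost every $\lambda$ it is $O(\eta)$, with a constant depending on the problem and on $\lambda$.
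- (c) For the discounted objective and every $\lambda\in(0,1)$, $\ell_\eta(\lambda)\le\eta\sqrt{H/(2\lambda)}$.

By (a), the loss exceeds $\eta/\rho$ on a set of noise levels of measure at most $\rho$, whatever the horizon. Fix the sensor, the action set and the accuracy. A complete search tree of depth $\Theta(H)$ then has $2^{O(H)}$ nodes, compared with $2^{\Theta(H\log H)}$ for a width polynomial in $H$.

The loss at a particular level $\lambda\ge\eta$ can also be certified. Choose $\mu$ with $\mu\oplus\eta=\lambda$. Then (6) gives $V(Z_\lambda Q)\le V(Z_\lambda)\le V(Z_\mu Q)$, and both bounds are values of POMDPs with finitely many observations.

### 4.2 The Exact Loss and Lower Bounds

A *one-step problem* is a finite list $w=(w_1,\dots,w_n)$ of finitely supported real functions on $\Theta$. Here $w_i(\theta)$ stands for the prior probability of $\theta$ times the payoff of option $i$. For a sensor with densities $z_\theta$ with respect to some measure, put $f_i=\sum_\theta w_i(\theta)z_\theta$ and

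$$\operatorname{val}(w,Z)=\int\max_if_i,\qquad \operatorname{val}_B(w,Z)=\max_{1\le|I|\le B}\int\max_{i\in I}f_i.$$

Define the *equivalent noise* of $B$ branches by

$$\eta_B=\min\big\{\eta\in[0,1]:\ \operatorname{val}_B(w,Z)\ge\operatorname{val}(w,Z_\eta)\text{ for all }w\big\}.\tag{7}$$

The set in (7) is a closed interval containing $1$, because $\operatorname{val}(w,Z_\eta)$ is continuous and nonincreasing in $\eta$.

**Theorem 2.** For every sensor, of finite or infinite dimension, and every $B\ge1$,

$$\sup\int_0^1\mathcal L_B(Z_\lambda)\,d\lambda=\eta_B,$$

where the supremum is over all finite tasks with all discounts $\gamma<1$. Moreover, if $\eta_B>0$, the supremum of $\mathcal L_B(Z_0)$ over the same tasks is $1$.

The second statement shows why a horizon-free guarantee must exclude some noise levels. Theorem 1 implies $\eta_B\le80\kappa^2B^{-2/(d+1)}$, and the next result gives the converses.

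**Theorem 3.**

- (a) For all $d,B\ge1$ there is a sensor with dimension $d$, leverage $\kappa^2\le8d$, and $\eta_B\ge\frac1{20}B^{-2/(d+1)}$.
- (b) Every sensor has $\eta_B\ge1-\sqrt{B/d}$. In particular, $\eta_B=1$ for all $B$ if $d=\infty$.

Thus the worst averaged loss tends to zero with $B$ exactly when the sensor has finite dimension. For fixed $d$ and leverage at most $8d$, its worst-case rate is $\Theta(B^{-2/(d+1)})$.

### 4.3 Gaussian Sensors

A Gaussian sensor with a continuum of signals has infinitely many linearly independent likelihoods. Its variance provides another way to absorb the merging error.

**Theorem 4.** Consider discounted tasks with signals in $[-r,r]^d$ and horizon $H$. Let $\epsilon\in(0,1)$ and $\Lambda=r^2+\ln(4dH/\epsilon)$.

- (a) If $B\ge(160\Lambda/\epsilon)^{d/2}$, every task has $\int_1^2\mathcal L_B(G_v)\,dv\le\epsilon$.
- (b) If $B\ge(80\Lambda\sqrt{dH}/\epsilon)^{d/2}$, every task has $\mathcal L_B(G_v)\le\epsilon$ at every $v\in[1,2]$.

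Conversely, fix $d$ and $r\ge1$. There is $c_d>0$ such that the following hold for all sufficiently large $H$.

- (c) If $B\le c_d(\ln H/\ln\ln H)^{d/2}$, some finite task has $\mathcal L_B(G_v)\ge4/5$ at every $v\in[1,2]$.
- (d) If $B\le c_dH^{d/4}$, some finite task has $\mathcal L_B(G_1)\ge4/5$.

## 5 Discussion

For the sensors studied here, polynomial growth of the branching factor is confined to a small set of noise levels. Our lower-bound tasks reach it by testing the agent's performance against a threshold tuned to the sensor. At most noise levels, constant or polylogarithmic branching is enough.

The results have several limits.

- The bounds are exponential in the dimension of the sensor, and the leverage can be large.
- The quantizer with the optimal exponent comes from a fixed-point theorem, and we give no efficient method for finding it. Algorithm 1 is explicit but needs access to the whole range of $X$.
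- We do not analyze particle error or reduce the branching on actions, and we report no experiments.
- The lower bounds concern policies that pass each reading through at most $B$ branches. They do not apply to sampled value estimates or to agents that replan from unquantized readings.

# Appendix

## A Upper Bounds for Outlier Noise

### A.1 Proof of Lemma 1

Expectations are under $o\sim q$ and $c\sim Q(\cdot\mid o)$. By (2), $\sum_cm_cy_c=0$ and $\mathbb E\Delta=0$. Put

$$\Sigma=\sum_cm_cy_cy_c^\top=\mathbb E[Xy_c^\top]=\mathbb E[X(X-\Delta)^\top]=I-\mathbb E[X\Delta^\top].$$

For a unit vector $u$, we have $|\mathbb E\langle u,X\rangle\langle u,\Delta\rangle|\le\eta/\kappa\le\eta$. Hence $\Sigma\succeq(1-\eta)I$.

Define $K$ by its density with respect to $q$:

$$K(o\mid c)=(1-\eta)\frac{Q(c\mid o)}{m_c}+\eta+(1-\eta)\langle\Sigma^{-1}y_c,\Delta(o)\rangle.$$

Since $|y_c|\le\kappa$, the last term is at most $\eta$ in absolute value, so $K\ge0$ almost everywhere. The three terms integrate to $1-\eta$, $\eta$ and $0$. Thus $K$ is a Markov kernel.

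Each $Z_\lambda(\cdot\mid\theta)$ has density $1+\langle\xi,X\rangle$ for some $\xi\in\mathbb R^d$. It gives label $c$ probability $m_c(1+\langle\xi,y_c\rangle)$. After applying $K$, the density is

$$
\begin{aligned}
\sum_cm_c(1+\langle\xi,y_c\rangle)K(o\mid c)
&=(1-\eta)\big(1+\langle\xi,X-\Delta\rangle\big)+\eta+(1-\eta)\langle\xi,\Delta\rangle\\
&=1+(1-\eta)\langle\xi,X\rangle.
\end{aligned}
$$

This is the density of $Z_{\lambda\oplus\eta}(\cdot\mid\theta)$. $\square$

### A.2 Proof of Theorem 1

Inequality (6) follows from (1) and (5), and the claim about Algorithm 1 follows from Section 3.2 and Lemma 1. It remains to complete the construction of Section 3.3.

Let $\mathbb B$ be the closed unit ball. Keep the labels $(u,k)$ for which $\{o:k_u(X(o)/\kappa)=k\}$ has positive $q$-measure. For almost every $o$, all of its labels are kept. For each kept label, the set

$$C_{u,k}=\{y\in\mathbb B:\psi_u(y)\ge kh^2\}$$

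is nonempty, compact and convex. It contains every $x\in\mathbb B$ with $k_u(x)=k$.

*Step 1: arbitrary representatives surround $x$.* Fix $x\in\mathbb B$ and any points $y_u\in C_{u,k_u(x)}$, one for each $u\in U$. We claim that $x$ is within $4h^2$ of their convex hull.

Let $n$ be a unit vector. Choose $\tau\in[\frac12,\frac32]$ with $|x/2+\tau n|=1$, and then $u\in U$ within distance $h$ of $x/2+\tau n$. By (3),

$$
\begin{aligned}
-h^2\le\psi_u(y_u)-\psi_u(x)&=\langle u-x/2,\,y_u-x\rangle-\tfrac14|y_u-x|^2\\
&\le\tau\langle n,y_u-x\rangle+h|y_u-x|-\tfrac14|y_u-x|^2\\
&\le\tau\langle n,y_u-x\rangle+h^2.
\end{aligned}
$$

So for every unit $n$, some $u$ has $\langle n,y_u-x\rangle\ge-4h^2$. If $x$ were farther than $4h^2$ from the hull, this would fail for the direction from the nearest point of the hull to $x$.

*Step 2: continuous weights.* Let $p$ minimize

$$\Big|\sum_up_uy_u-x\Big|^2+h^4|p|^2$$

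over probability vectors on $U$. The objective is strictly convex, so $p$ is unique and depends continuously on $x$ and $(y_u)$. By Step 1 the minimum is at most $17h^4$.

Mix $p$ with the uniform distribution, giving the latter weight $h^2/4$. The resulting $p'$ has all coordinates at least $h^2/(4|U|)$, and

$$\Big|\sum_up'_uy_u-x\Big|\le(\sqrt{17}+\tfrac12)h^2\le5h^2.\tag{8}$$

*Step 3: the fixed point.* Given $\mathbf y\in\prod C_{u,k}$, let $Q_{\mathbf y}$ output $(u,k_u(x))$ with probability $p'_u$, computed from the points $y_u=\mathbf y_{u,k_u(x)}$. Let $\Phi(\mathbf y)_{u,k}$ be the conditional mean of $x$ given this label when $o\sim q$.

By convexity, $\Phi$ maps $\prod C_{u,k}$ into itself. The label probabilities are bounded below uniformly in $\mathbf y$, so $\Phi$ is continuous by dominated convergence. Brouwer's theorem gives a fixed point $\mathbf y$.

For $Q=Q_{\mathbf y}$, the means in (2) are $\kappa\mathbf y_{u,k}$. Hence (8) gives $|\Delta|\le5h^2\kappa=\eta/\kappa$, and Lemma 1 applies.

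*Step 4: counting.* The balls of radius $h/2$ around the points of $U$ are disjoint and lie between the spheres of radii $1\pm h/2$. Therefore

$$|U|\le2d(1+2/h)^{d-1}\le2d(3/h)^{d-1}.$$

On $\mathbb B$, $\psi_u$ takes values in $[-\frac54,\frac34]$, so $k_u$ takes at most $4/h^2$ values. The number of labels is at most

$$8d\,3^{d-1}h^{-(d+1)}\le(4/h)^{d+1}=(80\kappa^2/\eta)^{(d+1)/2}.\qquad\square$$

### A.3 Proof of Corollary 1

Write $\phi(\lambda)=V(Z_\lambda)\in[0,1]$. By (6), $\ell_\eta(\lambda)\le\phi(\lambda)-\phi(\lambda\oplus\eta)$. Part (a) follows from

$$\int_0^1\big(\phi(\lambda)-\phi(\lambda\oplus\eta)\big)\,d\lambda=\int_0^1\phi-\frac1{1-\eta}\int_\eta^1\phi\le\int_0^\eta\phi\le\eta.\tag{9}$$

Part (b) holds because a monotone function has countably many discontinuities and is differentiable almost everywhere.

For (c), suppose two sensors satisfy $\mathrm{KL}(Z'(\cdot\mid\theta)\,\|\,Z(\cdot\mid\theta))\le k$ for all $\theta$. Run the same policy with each. By the chain rule and Pinsker's inequality, the laws of $(s_t,a_t)$ are within total variation $\sqrt{tk/2}$. Since $(1-\gamma)\sum_t\gamma^tt\le H$, Jensen's inequality gives

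$$|V(Z)-V(Z')|\le\sqrt{kH/2}.\tag{10}$$

For $Z_{\lambda\oplus\eta}$ and $Z_\lambda$, data processing bounds the divergence by that of the outlier indicators. Their KL divergence is at most their $\chi^2$-divergence, which equals $\eta^2(1-\lambda)/\lambda$. Now apply (10). $\square$

## B The Exact Loss and Lower Bounds

### B.1 Amplifying a One-Step Gap

Let $\|w\|=\sum_\theta\max_i|w_i(\theta)|$.

**Lemma 2.** Let $Z$ and $Z'$ be sensors with the same signals, and suppose

$$g=\frac{\operatorname{val}(w,Z')-\operatorname{val}_B(w,Z)}{\|w\|}>0.$$

For $\epsilon\in(0,1)$ and every $H\ge40g^{-2}\epsilon^{-1}\ln(2/\epsilon)$, there is a finite task with horizon $H$ such that $V(Z')\ge1-\epsilon$ and $V_B(Z)\le\epsilon$.

*Proof.* After one initial step, the task runs $N=\lceil8g^{-2}\ln(2/\epsilon)\rceil$ rounds. Each round draws an independent signal $\theta$ with probability $\max_j|w_j(\theta)|/\|w\|$. The agent receives a reading, chooses an option $i$, and scores

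$$w_i(\theta)\big/\max_j|w_j(\theta)|\in[-1,1].$$

The state holds the round number, the signal and the total score, so there are finitely many states. After the last round the task enters an absorbing state. That state pays $1$ per step if the average score is at least $\operatorname{val}_B(w,Z)/\|w\|+g/2$. All other rewards are $0$.

With $Z'$, the best one-step rule gives independent scores of mean $\operatorname{val}(w,Z')/\|w\|$. With $Z$, a $B$-branch policy chooses among at most $B$ options that are fixed before the signal is drawn. Its conditional mean score is therefore at most $\operatorname{val}_B(w,Z)/\|w\|$.

By the Azuma–Hoeffding inequality, the first agent fails the test with probability at most $e^{-Ng^2/8}\le\epsilon/2$. The second passes it with probability at most the same number.

Passing is worth $\gamma^{N+1}\ge1-(N+1)/H$. Since $g\le2$, we have $N+1\le20g^{-2}\ln(2/\epsilon)\le\epsilon H/2$. Both bounds follow. $\square$

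### B.2 Proof of Theorem 2

*Upper bound.* Write $\eta=\eta_B$. Given $w$, define

$$w_i^\lambda=(1-\lambda)w_i+\lambda\Big(\sum_\theta w_i(\theta)\Big)\mathbf 1_\bot.$$

The problem $w^\lambda$ has the same functions $f_i$ under $Z$ and $Z_\eta$ as $w$ has under $Z_\lambda$ and $Z_{\lambda\oplus\eta}$, respectively. Applying (7) to $w^\lambda$ gives

$$\operatorname{val}_B(w,Z_\lambda)\ge\operatorname{val}(w,Z_{\lambda\oplus\eta})\qquad\text{for all }w,\lambda.\tag{11}$$

Fix a finite task and $\lambda$. For an unnormalized belief $b\in\mathbb R_+^{\mathcal S}$, let $F_n(b)$ be the optimal $n$-step return with $Z_{\lambda\oplus\eta}$. Let $F_n^B(b)$ be the optimal $n$-step return of $B$-branch policies with $Z_\lambda$. We prove $F_n^B\ge F_n$ by induction. Both vanish at $n=0$.

The return of a fixed policy is linear in $b$. Hence $F_n(b)=\sup_i\langle b,\alpha_i\rangle$ for a bounded sequence $\alpha_i\in\mathbb R^{\mathcal S}$. Fix $b$ and an action $a$, and let $\beta$ be the resulting measure on next states. For $i\le m$ put

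$$w_i(\theta)=\sum_{s':\,\theta(s',a)=\theta}\beta(s')\alpha_i(s').$$

As $m\to\infty$, $\operatorname{val}(w,Z_{\lambda\oplus\eta})$ increases to the continuation term for $a$ in the Bellman equation for $F_{n+1}(b)$.

Choose a set $I$ attaining $\operatorname{val}_B(w,Z_\lambda)$, and partition $\mathcal O$ into cells $O_i$, $i\in I$, according to the best option in $I$. Put $b_i(s')=\beta(s')Z_\lambda(O_i\mid\theta(s',a))$. By (11) and the induction hypothesis,

$$\operatorname{val}(w,Z_{\lambda\oplus\eta})\le\sum_{i\in I}\langle b_i,\alpha_i\rangle\le\sum_{i\in I}F_n(b_i)\le\sum_{i\in I}F_n^B(b_i).$$

The right side is the best continuation return of a $B$-branch policy that starts with action $a$ and this partition. The immediate rewards agree, so $F_{n+1}^B\ge F_{n+1}$.

Letting $n\to\infty$ gives $V_B(Z_\lambda)\ge V(Z_{\lambda\oplus\eta})$. By (9), the averaged loss is at most $\eta_B$. This is trivial when $\eta_B=1$.

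*Lower bound.* Let $0\le\eta<\eta_B$. Some $w$ has $\operatorname{val}(w,Z_\eta)>\operatorname{val}_B(w,Z)$. Lemma 2 gives a finite task with $V(Z_\eta)\ge1-\epsilon$ and $V_B(Z)\le\epsilon$.

By monotonicity, $\mathcal L_B(Z_\lambda)\ge1-2\epsilon$ for every $\lambda\in[0,\eta]$. The loss is nonnegative elsewhere. Letting $\epsilon\to0$ and $\eta\to\eta_B$ proves the lower bound and the final assertion. $\square$

### B.3 Proof of Theorem 3

**(a)** Let $m=\lfloor4B^{2/(d+1)}\rfloor+1$, $\rho=1/(2m)$, and $r_j=\frac12+j\rho$ for $0\le j\le m$. Let $U$ be a maximal set of unit vectors that is closed under negation and has pairwise distances at least $2\sqrt\rho$.

By maximality, the caps of radius $2\sqrt\rho$ around $U$ cover the sphere. A cap of Euclidean radius $t\le1$ has normalized area at most $t^{d-1}$. Hence $|U|\ge(m/2)^{(d-1)/2}$, and

$$n:=m|U|\ge2(m/2)^{(d+1)/2}>4B.$$

Put $\Gamma=n/\rho$. The observations are the following points $x\in\mathbb R^d$:

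- the $2d$ points $\pm e_i/2$, each with $q$-mass $1/(4d)$;
- the $n$ points $r_ju$ for $1\le j\le m$ and $u\in U$, with $q$-mass $\beta\Gamma^{-j}$, where $\beta$ makes these masses sum to $\frac12$.

The signals are $\bot,1,\dots,d$, with $z_i(x)=1+x_i$. The distribution $q$ is symmetric and has covariance at least $I/(8d)$. Since $|x|\le1$, the sensor has dimension $d$ and $\kappa^2\le8d$.

Every affine function of $x$ lies in the span of the densities. We take as options the zero function and

$$f_{j,u}(x)=\Gamma^j(\langle u,x\rangle-r_{j-1}).$$

This function equals $\Gamma^j\rho$ at $r_ju$. It is nonpositive at every other observation of norm at most $r_j$, because distinct vectors of $U$ have inner product at most $1-2\rho$ and $r_j\ge\frac12$. On the outer spheres it is at most $\Gamma^j$. Thus

$$\int(f_{j,u})_+\,dq\le\beta(\rho+n/\Gamma)=2\beta\rho,\qquad\text{so}\qquad\operatorname{val}_B(w,Z)\le2B\beta\rho.$$

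Under $Z_\eta$, the argument $x$ of each option is replaced by $(1-\eta)x$. For $\eta=\rho/2$, option $(j,u)$ still has value at least $\Gamma^j\rho/2$ at $r_ju$. Therefore

$$\operatorname{val}(w,Z_{\rho/2})\ge n\beta\rho/2>2B\beta\rho.$$

It follows that $\eta_B>\rho/2=1/(4m)\ge\frac1{20}B^{-2/(d+1)}$.

**(b)** Let $n\le d$ be finite, and let the coordinates of $Y:\mathcal O\to\mathbb R^n$ be linearly independent members of $\operatorname{span}\{z_\theta-1\}$. The matrices $A$ with $\mathbb E_q|AY|\le1$ form a compact set. Choose one maximizing $|\det A|$, and replace $Y$ by $AY$.

Now $\mathbb E|Y|=1$, and for each unit vector $u$ the function

$$t\mapsto\ln(1+t)-n\ln\mathbb E\big|Y+t\langle u,Y\rangle u\big|$$

is maximal at $t=0$. Differentiating gives $\mathbb E[\langle u,Y\rangle^2/|Y|]=1/n$, with $0/0=0$. For unit vectors $u_1,\dots,u_B$, the Cauchy–Schwarz inequality yields

$$\mathbb E\max_i\langle u_i,Y\rangle\le\mathbb E\Big(\sum_i\langle u_i,Y\rangle^2\Big)^{1/2}\le\sqrt{B/n}.$$

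Take as options the functions $\langle u,Y\rangle$ for $u$ in a finite net of the sphere. Then $\operatorname{val}_B(w,Z)\le\sqrt{B/n}$, while $\operatorname{val}(w,Z_\eta)\to1-\eta$ as the net is refined. Hence $1-\eta_B\le\sqrt{B/n}$. $\square$

## C Gaussian Sensors

### C.1 Proof of Theorem 4(a) and (b)

First ignore clipping. Given $u$ and any value of $o_i$, the rounding error is uniform on $J_u$. So the pair consisting of $u$ and the error is uniform on $\{(u,e):e\in J_u\}$.

By (4), the set $\{u:e\in J_u\}$ has length $\exp(-e^2/(2\eta))$. The error is therefore $\mathcal N(0,\eta)$, independently of $o_i$. Without clipping, the quantizer turns $G_v$ into exactly $G_{v+\eta}$.

Set $L=r+2\sqrt{\ln(4dH/\epsilon)}$, so that $1\le L^2\le5\Lambda$. For $v\le2$, a reading is clipped with probability at most

$$2d\,e^{-(L-r)^2/4}=\epsilon/(2H).$$

Since $\min(u,1-u)\le\frac12$, we have $|J_u|\ge\sqrt{2\eta\ln2}\ge\sqrt\eta$. Given the lattices and $\eta\le1$, the number of outputs is at most

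$$(2+2L/\sqrt\eta)^d\le(80\Lambda/\eta)^{d/2}.$$

Let $B$ be at least this number. Feed the outputs to any policy for $G_{v+\eta}$. Conditional on all lattices and on the policy's own randomness, this is a $B$-branch policy. It agrees with the unclipped process until the first clipping, which occurs within $t$ steps with probability at most $t\epsilon/(2H)$. Hence

$$V_B(G_v)\ge V(G_{v+\eta})-\epsilon/2.$$

For (a), take $\eta=\epsilon/2$ and use

$$\int_1^2\big(V(G_v)-V(G_{v+\eta})\big)\,dv\le\int_1^{1+\eta}V(G_v)\,dv\le\eta.$$

For (b), take $\eta=\epsilon/\sqrt{dH}$. Since $v\ge1$,

$$\mathrm{KL}(G_{v+\eta}\,\|\,G_v)=\tfrac d2\big(\eta/v-\ln(1+\eta/v)\big)\le d\eta^2/4.$$

By (10), $V(G_v)-V(G_{v+\eta})\le\epsilon/\sqrt8\le\epsilon/2$. $\square$

### C.2 Proof of Theorem 4(c)

Signed combinations of Gaussians with means in $[0,1]^d$ can imitate Gaussians with distant means. We use this to build many options with nearly disjoint supports.

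Let $\varphi$ be the standard normal density, let $P\ge1$, and set $k=\lceil4eP^2\rceil$. Let $l_0,\dots,l_k$ be the Lagrange basis polynomials for the nodes $j/k$. For $p\in[0,P]$,

$$\sum_j|l_j(p)|\le\sum_j\frac{(Pk)^k}{j!\,(k-j)!}=\frac{(2Pk)^k}{k!}\le(2eP)^k.$$

The $n$th Hermite polynomial has Gaussian second moment $n!$, so $\|\varphi^{(n)}\|_1\le\sqrt{n!}$. Apply the interpolation remainder formula to $y\mapsto\int\chi(o)\varphi(o-y)\,do$, and take the supremum over $|\chi|\le1$. This gives

$$\Big\|\sum_jl_j(p)\,\varphi(\cdot-j/k)-\varphi(\cdot-p)\Big\|_1\le\frac{P^{k+1}}{\sqrt{(k+1)!}}\le2^{-k}.$$

Take products over the coordinates. For each $p\in[0,P]^d$ we obtain an option $w_p$, supported in $[0,1]^d$, with $\sum_\theta|w_p(\theta)|\le(2eP)^{kd}$.

Under $G_1$, its function $f_p$ is within $L^1$ distance $(1+2^{-k})^d-1$ of the density of $\mathcal N(p,I)$. For large $P$ this is at most $\frac18$. Convolution does not increase $L^1$ distance, so under $G_2$ its function is within $\frac18$ of the density of $\mathcal N(p,2I)$.

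Choose $a_d$ so that $\mathcal N(0,2I)$ gives mass at least $\frac78$ to the centered cube of side $a_d$. Let $p$ range over a grid of spacing $a_d$ in $[0,P]^d$, with $n\ge(P/a_d)^d$ points. Choosing the grid point nearest to the reading shows that

$$\operatorname{val}(w,G_2)\ge\tfrac34n.$$

On the other hand, $\operatorname{val}_B(w,G_1)\le\frac98B$ and $\|w\|\le n(2eP)^{kd}$. If $B\le n/3$, the gap in Lemma 2 satisfies

$$g\ge\tfrac38(2eP)^{-kd}=\exp\big(-O_d(P^2\ln P)\big).$$

Take $P=c\sqrt{\ln H/\ln\ln H}$, with $c$ sufficiently small in terms of $d$. For large $H$, Lemma 2 applies with $\epsilon=\frac1{10}$. By (1), every $v\in[1,2]$ then has

$$V(G_v)\ge V(G_2)\ge\tfrac9{10},\qquad V_B(G_v)\le V_B(G_1)\le\tfrac1{10}.\qquad\square$$

### C.3 Proof of Theorem 4(d)

Use signals $\theta\in\{-1,1\}^d$ and options $w_a(\theta)=-2^{-d}|a-\theta|^2$, where $a$ ranges over a finite grid in $[-1,1]^d$. Then $\|w\|\le4d$.

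Under $G_1$ and the uniform prior, the posterior mean of $\theta$ is $M=(\tanh o_i)_{i\le d}$. The expected payoff of a decision rule is a constant minus $\mathbb E|a-M|^2$.

Each coordinate of $M$ has a bounded density, because $\varphi(o\pm1)\cosh^2o$ is bounded. The coordinates are independent, so $M$ has a density bounded by some $C_d$.

Let $\rho=\frac12(2BC_d)^{-1/d}$. Any $B$ balls of radius $\rho$ contain $M$ with probability at most $\frac12$. Thus every rule that uses $B$ options has $\mathbb E|a-M|^2\ge\rho^2/2$.

Choose the grid so that every point of the cube is within $\rho/2$ of it. Using all options then gives $\mathbb E|a-M|^2\le\rho^2/4$. With $Z=Z'=G_1$, the gap in Lemma 2 is

$$g\ge\frac{\rho^2}{16d}=\Omega_d(B^{-2/d}).$$

Lemma 2 with $\epsilon=\frac1{10}$ applies once $H\ge C'_dB^{4/d}$ for a suitable constant $C'_d$. This holds when $B\le c_dH^{d/4}$. $\square$
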